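# Saddle Point Avoidance by a PRP Conjugate Gradient Algorithm with Two Random Scalars: The Analytic Nondegenerate Case

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask from which starting points the modified PRP algorithm of Yuan, Duan, Liu, Wang, Cui and Sheng can converge to a saddle point. With badly chosen weak Wolfe-Powell steps, this happens on an open set. We therefore randomize the two scalars of the method: the step is drawn uniformly from the weak Wolfe-Powell steps, and $\beta_k$ receives an arbitrarily small random increment. No random vector is used and the starting point is fixed. Suppose that the objective is real analytic with a bounded level set, and that the parameters satisfy one inequality, which covers the values used in the original paper. We prove the following. 1) If convergence to a nondegenerate saddle point has positive probability, then all iterates, including the first, lie in the affine subspace through that point spanned by its eigenvectors of positive curvature. The curved stable manifold of the classical theory is thus replaced by its tangent space. 2) Under a generic condition on the third derivative at the saddle point, the probability is zero from every nonstationary starting point.

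## 1. Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is smooth and $g=\nabla f$. A conjugate gradient method, such as the PRP method [1, 2], generates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

where $d_k$ combines $g_k=g(x_k)$ with a multiple $\beta_kd_{k-1}$ of the previous direction. The step is commonly required to satisfy the weak Wolfe-Powell (WWP) conditions

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta_1\alpha_kg_k^Td_k,\qquad g(x_k+\alpha_kd_k)^Td_k\ge\delta_2g_k^Td_k, \tag{3}$$

with $0<\delta_1<\frac12$ and $\delta_1<\delta_2<1$.

Gilbert and Nocedal [3] showed the value of keeping $\beta_k\ge0$. Yuan et al. [4] gave a PRP formula that has this property, the sufficient descent property and the trust region property. They proved that $\|g_k\|\to0$ for every choice of WWP steps. This conclusion does not separate minimizers from saddle points, and it is natural to ask whether the same three properties help to separate them.

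Existing avoidance theorems are mainly of two kinds. The first kind excludes a null set of starting points by a stable manifold theorem. Lee et al. [5] treated gradient descent with a fixed step, and O'Neill and Wright [6] treated the heavy ball method. Muşat and Boumal treated a backtracking rule whose steps eventually become constant [7], and prescribed sequences of steps [8]. The second kind uses random vectors, which supply a component along the directions of negative curvature [9–11].

Neither approach applies directly to the method of [4]. Its coefficients depend on ratios of vanishing quantities, so the iteration has no linearization at a stationary point in general. WWP steps also need not settle down or be small relative to the largest curvature. We know of no published avoidance theorem for a nonlinear conjugate gradient method with a Wolfe line search.

We prove one for a variant in which only $\alpha_k$ and $\beta_k$ are random. Each direction remains in the span of the computed gradients, so the method cannot leave an affine subspace to which $g$ is tangent. Our main result, Theorem 5.1, says that confinement to an affine subspace is the only way in which it can fail. The exceptional starting points thus lie in explicit subspaces, and for generic objectives there are none (Theorem 5.2). In return, we need analyticity and nondegenerate saddle points, which [5–8] do not.

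Section 2 states the algorithm, and Section 3 proves the facts that hold for all WWP steps. Section 4 studies the algebraic structure of the iteration. Section 5 proves the avoidance theorems. Section 6 shows that they fail for suitably chosen deterministic WWP steps.

## 2. New algorithm for unconstrained optimization

Write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and

$$\hat y_k=y_k+\frac{\max\{2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k,\,0\}}{\|s_k\|^2}\,s_k.$$

For $u_1,u_2>0$ and $\zeta_k\in[0,\varepsilon]$, let

$$\beta_k=\frac{\min\left\{|g_k^T\hat y_{k-1}|,\ u_1\left(\|g_k\|^2-\frac{\|g_k\|}{\|g_{k-1}\|}|g_k^Tg_{k-1}|\right)\right\}+\zeta_k\|g_k\|^2}{u_2\|d_{k-1}\|\|y_{k-1}\|+\|g_{k-1}\|^2}, \tag{4}$$

$$d_k=-\theta_kg_k+\beta_kd_{k-1},\qquad \theta_k=1+\beta_k\frac{g_k^Td_{k-1}}{\|g_k\|^2}. \tag{5}$$

For $\zeta_k=0$ these are the formulas of [4], which build on Zhang's numerator [12] and on the vector $\hat y_k$ of Yuan and Wei [13]. The form of Eq (5) goes back to Cheng [14]. Except in Section 6, we assume

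$$0<\varepsilon<1,\qquad u_1+\varepsilon\le 1+u_2(1-\delta_2). \tag{6}$$

If $u_1\le1$, this holds for every $u_2$ and all small $\varepsilon$. For the values $u_1=1$, $u_2=2$, $\delta_2=0.8$ of [4], it holds for $0<\varepsilon\le0.4$.

**Algorithm 2.1**

**Step 0:** Choose $x_1$ with $g_1\ne0$. Set $d_1=-g_1$ and $k=1$.

**Step 1:** Draw $\alpha_k$ uniformly from the set of positive steps that satisfy Eq (3).

**Step 2:** Compute $x_{k+1}$ by Eq (2). Stop if $g_{k+1}=0$.

**Step 3:** Draw $\zeta_{k+1}$ uniformly from $[0,\varepsilon]$. Compute $d_{k+1}$ by Eqs (4) and (5).

**Step 4:** Increase $k$ by one and return to Step 1.

Each draw uses fresh randomness. Random step lengths were used for another purpose, acceleration on quadratics, by Raydan and Svaiter [15].

Put $N=(1+(2u_1+\varepsilon)/u_2)/(1-\varepsilon)$. We call a pair $(x,d)$ *admissible* if

$$g(x)\ne0,\qquad g(x)^Td=-\|g(x)\|^2,\qquad \|d\|\le N\|g(x)\|.$$

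A *run* is any sequence $\omega_k=(x_k,d_k)$ generated from $(x_1,-g_1)$ with arbitrary WWP steps and arbitrary $\zeta_k\in[0,\varepsilon]$.

## 3. Global convergence analysis

**Assumption 3.1** The function $f$ is real analytic on $\mathbb R^n$, and $\Omega=\{x: f(x)\le f(x_1)\}$ is bounded.

**Lemma 3.1** *For any $C^1$ objective, suppose that $\omega_{k-1}$ is admissible, $\alpha_{k-1}$ is a WWP step and $g_k\neq0$. Then $\omega_k$ is admissible, and*

$$0\le\beta_k\le\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad 1-\delta_2\le\theta_k\le N. \tag{7}$$

**Proof** Eq (5) gives $g_k^Td_k=-\|g_k\|^2$. By Eq (3), $g_k^Td_{k-1}\ge-\delta_2\|g_{k-1}\|^2$, so $\|d_{k-1}\|\|y_{k-1}\|\ge(1-\delta_2)\|g_{k-1}\|^2$. The numerator of Eq (4) lies in $[0,(u_1+\varepsilon)\|g_k\|^2]$. Eq (6) now gives the bounds on $\beta_k$, and these give $\theta_k\ge1-\delta_2$.

As shown in [4, Lemma 0.3], the second entry of the minimum is at most $2u_1\|g_k\|\|y_{k-1}\|$. Using also $\|g_k\|\le\|y_{k-1}\|+\|g_{k-1}\|$, we get

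$$\frac{\beta_k\|d_{k-1}\|}{\|g_k\|}\le\frac{2u_1+\varepsilon}{u_2}+\varepsilon N=N-1.$$

Hence $\theta_k\le N$. Since $d_k+g_k$ is an orthogonal projection of $\beta_kd_{k-1}$, we also have $\|d_k\|\le N\|g_k\|$. ∎

**Theorem 3.1** *Under Assumption 3.1, Algorithm 2.1 is well defined and almost surely never stops. Every infinite run converges to a stationary point.*

**Proof** The WWP steps contain an interval, by the usual existence argument, and form a bounded set because $\Omega$ is bounded. The analytic function $\alpha\mapsto\|g(x_k+\alpha d_k)\|^2$ has isolated zeros, so stopping has probability zero.

Let $L$ be a Lipschitz constant of $g$ on the convex hull of $\Omega$. Eq (3) and Lemma 3.1 give

$$\alpha_k\ge\frac{1-\delta_2}{LN^2},\qquad f_k-f_{k+1}\ge\delta_1\alpha_k\|g_k\|^2\ge\frac{\delta_1}{N}\|g_k\|\|s_k\|. \tag{8}$$

Thus $g_k\to0$. By Absil, Mahony and Andrews [16, Theorem 3.2], a bounded sequence converges if an analytic function decreases strictly along it and $f_k-f_{k+1}\ge\sigma\|g_k\|\|s_k\|$ for some $\sigma>0$. ∎

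A *nondegenerate saddle point* is a stationary point $x^*$ at which $A=\nabla^2f(x^*)$ is invertible and has a negative eigenvalue. Let $E_+$ and $E_-$ be the sums of the eigenspaces of $A$ with positive and negative eigenvalues. Let $P$ be the orthogonal projector onto $E_-$. We fix such a point and normalize $x^*=0$, $f(0)=0$. The letter $C$ denotes positive constants, which may change from line to line.

**Lemma 3.2** *Under Assumption 3.1, let an infinite run converge to $0$. Then $\|\omega_k\|$ decays at least geometrically, $\alpha_k\le\|A^{-1}\|/\delta_1$ for large $k$, and*

$$\|Px_k\|+\|Pd_k\|=o(\|x_k\|).$$

**Proof** We have $f_k>0$, and $f=\frac12g^TA^{-1}g+O(\|x\|^3)$ near $0$. So for large $k$,

$$\delta_1\alpha_k\|g_k\|^2\le f_k-f_{k+1}\le f_k\le\|A^{-1}\|\|g_k\|^2.$$

This bounds $\alpha_k$. Together with Eq (8), it shows that $f_k$, $\|g_k\|^2$ and $\|x_k\|^2$ are comparable, and that $f_{k+1}\le\kappa f_k$ for some $\kappa<1$.

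Let $Av=-\mu v$ with $\mu>0$, and put $z_k=v^Tx_k$, $p_k=v^Td_k$. There is a constant $C_0$ such that, for large $k$,

$$z_{k+1}=z_k+\alpha_kp_k,\qquad p_k=\theta_k\mu(z_k+e_k)+\beta_kp_{k-1},\qquad |e_k|\le C_0f_k.$$

Suppose that $p_k>0$ and $z_k>C_0f_k$. By Eq (7), both inequalities then persist, so $z_j$ is positive and increasing for $j\ge k$. This contradicts convergence. Hence $p_k>0$ implies $z_k\le C_0f_k$, and the same holds with $v$ replaced by $-v$. It follows that $|p_k|\le Cf_k+\beta_k|p_{k-1}|$, and by Eq (7),

$$\frac{|p_k|}{\|g_k\|^2}\le C+\frac{|p_{k-1}|}{\|g_{k-1}\|^2}.$$

Therefore $|p_k|=O(kf_k)$ and $|z_k|\le\sum_{j\ge k}\alpha_j|p_j|=O(kf_k)$. Finally, $kf_k=o(\|x_k\|)$. ∎

In particular, no infinite run converges to $0$ if $E_+=\{0\}$. We assume $E_+\ne\{0\}$ below.

## 4. Algebraic structure of the iteration

The component $Px_k$ is amplified by the negative curvature, but nonlinear terms may cancel it. In this section we add finitely many functions to $Px$, so that the resulting vector evolves linearly up to a small *relative* error. We then show that the coefficients can be varied so as to move this vector without changing the linearized motion in $E_+$.

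For $a,b\in\mathbb R$, define the *letter*

$$T_{a,b}(x,s)=\bigl(x+s,\ bs-a\,g(x+s)\bigr).$$

For $h=(a_1,b_1,\dots,a_m,b_m)$, the composition $T_h=T_{a_m,b_m}\circ\cdots\circ T_{a_1,b_1}$ is a *word* of length $m$. It is *regular* if all $b_j\ne0$. Put $R=T_{0,-1}$ and $K_{a,b}=T_{a,-b}\circ R$. Direct substitution gives

$$R\circ R=\mathrm{id},\qquad K_{a,b}(x,s)=(x,\,bs-ag(x)),\qquad T_{a,b}^{-1}=R\circ T_{a/b,\,1/b}\circ R, \tag{9}$$

$$T_{0,1/(t-2)}\circ T_{0,t-2}\circ T_{0,1}(x,s)=(x+ts,\,s)\qquad(t\ne2). \tag{10}$$

So the identity is a regular word of every length at least two. One iteration of the algorithm is also a word:

$$\omega_{k+1}=T_{\theta_{k+1},\,\beta_{k+1}/\alpha_k}\circ K_{0,\alpha_k}(\omega_k). \tag{11}$$

Let $\mathcal O$ be the ring of real analytic germs at $0\in\mathbb R^{2n}$, and let $\mathfrak m$ be its ideal of germs vanishing at $0$. Rings of analytic germs are Noetherian and local. We use three standard facts about an ideal $I$ in such a ring [17].

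- Germs generate $I$ if and only if they span the finite-dimensional space $I/\mathfrak mI$ (Nakayama).
- $I\cap\mathfrak m^q\subset\mathfrak mI$ for large $q$ (Artin–Rees).
- $\bigcap_j(I+\mathfrak m^j)=I$ (Krull).

Choose an orthonormal basis $v_i$ of $E_-$ with $Av_i=-\mu_iv_i$. Let $\Lambda=\operatorname{diag}(\mu_i)$, and define the linear functions $z_i=v_i^Tx$ and $p_i=v_i^Ts$. Let $I$ be the ideal generated by all germs $z_i\circ T_h$. It contains $z_i$ and $p_i=z_i\circ R-z_i$. Composition with a word maps $I$ into $I$ and $\mathfrak mI$ into $\mathfrak mI$.

The linear part of any element of $I$ is a combination of the $z_i$ and $p_i$. We can therefore choose a column vector of germs

$$\phi=(z,p,\psi),\qquad \psi_j\in I\cap\mathfrak m^2,$$

whose entries form a basis of $I/\mathfrak mI$. The block $\psi$ may be empty. For a word $T$, define the constant matrix $M(T)$ by

$$\phi\circ T\equiv M(T)\phi \pmod{\mathfrak mI}.$$

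Then $M(T'\circ T)=M(T')M(T)$. Fix $q\ge3$ with $I\cap\mathfrak m^q\subset\mathfrak mI$, and put $J=\mathcal O/\mathfrak m^q$. The class of an element of $I$ modulo $\mathfrak mI$ is a linear function of its image in $J$. Since the Taylor coefficients of $T_h$ are polynomials in $h$, so are the entries of $M(T_h)$.

**Lemma 4.1**

*(a) For $h$ in a compact subset of $\mathbb R^{2m}$ and all sufficiently small $\omega$, uniformly in $h$,*

$$\|\phi(T_h\omega)-M(T_h)\phi(\omega)\|\le C\|\omega\|\,\|\phi(\omega)\|. \tag{12}$$

*(b) On vectors whose third block is zero,*

$$M(T_{a,b})(w,w',0)=\bigl(w+w',\ bw'+a\Lambda(w+w'),\ 0\bigr).$$

*(c) For all sufficiently large $m$, the following holds for every vector $e\ne0$: the first block of $M(T_h)e$ is not identically zero as a function of $h\in\mathbb R^{2m}$.*

**Proof** (a) Let $F(h,\omega)$ be an entry of the difference in Eq (12), and let $\mathcal O'$ be the ring of analytic germs at a point $(h_0,0)$. For each $h$ we have $F(h,\cdot)\in\mathfrak mI$. Its Taylor polynomial of degree less than $j$ therefore lies in a fixed finite-dimensional subspace of $\mathfrak mI+\mathfrak m^j$, and it depends analytically on $h$. Hence $F\in(\mathfrak mI)\mathcal O'+\mathfrak m^j\mathcal O'$ for every $j$. Krull's theorem in $\mathcal O'$ gives $F\in(\mathfrak mI)\mathcal O'$. Since $\phi$ generates $I$, Eq (12) holds near $(h_0,0)$. Compactness gives the uniform statement.

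(b) An element of $I\cap\mathfrak m^2$ is congruent to a combination of the $\psi_j$ alone. So the first two block columns of $M(T_{a,b})$ are determined by the linear part of $\phi\circ T_{a,b}$, which gives the formula.

(c) Finitely many germs $z_i\circ T_h$ span $I/\mathfrak mI$. Equivalently, the first block rows of finitely many matrices $M(T_h)$ have no common nonzero null vector. Composing with the identity brings these words to any sufficiently large common length. ∎

The first part of the next proof is an accessibility argument from discrete-time control theory, in the spirit of Jakubczyk and Sontag [18]. The double bracket in its second part is familiar from splitting methods in mechanics [19].

**Lemma 4.2** *For all sufficiently large $m$, there is a smooth nonvanishing vector field on an open set $\mathcal H\subset\mathbb R^{2m}$ of full measure whose integral curves $h(t)$ have the following properties.*

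*(a) The restriction of the derivative $DT_{h(t)}(0)$ to $E_+\times E_+$ does not depend on $t$.*

*(b) If $M(T_{h(0)})e=(w,w',w'')$, then $M(T_{h(t)})e=(w,\,w'+tw,\,w'')$.*

**Proof** *A Lie algebra.* Let $G(h)$ be the operator $F\mapsto F\circ T_h$ on $J$. For regular $h$, put $\mathfrak t(h)=G(h)^{-1}\operatorname{Im}dG(h)$. Concatenation satisfies $G(hh')=G(h)G(h')$, so

$$\mathfrak t(hh')=G(h')^{-1}\mathfrak t(h)G(h')+\mathfrak t(h'). \tag{13}$$

Choose $h_*$ maximizing $\dim\mathfrak t(h)$ over regular words of all lengths, and let $\mathfrak g=\mathfrak t(h_*)$. By maximality, $\mathfrak t(hh_*)=\mathfrak g$, and thus $G(h_*)^{-1}\mathfrak t(h)G(h_*)\subset\mathfrak g$. The case $h=h_*$ shows that conjugation by $G(h_*)$ preserves $\mathfrak g$. Therefore $\mathfrak t(h)\subset\mathfrak g$ for every regular $h$.

Eq (13) with $h=h_*$ now shows that conjugation by every regular $G(h')$ preserves $\mathfrak g$. Differentiating conjugation by $G(h_*)^{-1}G(h')$ at $h'=h_*$ gives $[\mathfrak g,\mathfrak g]\subset\mathfrak g$.

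*A linear element of $\mathfrak g$.* For a germ $F(x)=O(\|x\|^2)$, let $V_F$ be the derivation $\nabla F(x)\cdot\partial_s$ of $J$. Let $\mathcal L$ be the linear space of those $F$ with $V_F\in\mathfrak g$. It contains all germs of order at least $q+1$, since they give $V_F=0$. Differentiating $K_{a,1}$ at $a=0$ shows that $f\in\mathcal L$. Differentiating Eq (10) at $t=0$ shows that $W=s\cdot\partial_x\in\mathfrak g$. Moreover,

$$[V_F,W]=\nabla F\cdot\partial_x-(\nabla^2F\,s)\cdot\partial_s,\qquad [[V_F,W],V_{F'}]=V_{\nabla F^T\nabla F'}.$$

Hence $\mathcal L$ is closed under the product $F*F'=\nabla F^T\nabla F'$.

Repeated products of $f$ have quadratic parts that are nonzero multiples of $x^TA^jx$, $j\ge1$. Since $A$ is invertible, both the identity matrix and $P$ are polynomials in $A$ without constant term. Thus $\mathcal L$ contains germs with quadratic parts $\frac12\|x\|^2$ and $\frac12x^TPx$.

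Suppose that $F=\frac12\|x\|^2+F_j+O(\|x\|^{j+1})\in\mathcal L$, where $F_j$ is homogeneous of degree $j\ge3$. Then

$$F*F-2F=(2j-2)F_j+O(\|x\|^{j+1}).$$

Subtracting a multiple of this germ removes $F_j$. After finitely many repetitions we obtain $\frac12\|x\|^2\in\mathcal L$. The product with $\frac12\|x\|^2$ multiplies each homogeneous part of a germ by its degree. So $\mathcal L$ contains the homogeneous parts of its members. In particular $\frac12x^TPx\in\mathcal L$, that is,

$$Y=(Px)\cdot\partial_s\in\mathfrak g.$$

*The vector field.* Let $m$ be at least the length of $h_*$, and let $\mathcal H$ consist of the regular $h\in\mathbb R^{2m}$ with $\mathfrak t(h)=\mathfrak g$. It is nonempty and its complement is algebraic, so it is open and has full measure. On $\mathcal H$ the rank of $dG$ is constant. The least-norm solution $X(h)$ of $dG(h)X=G(h)Y$ is therefore smooth, and it is nonzero because $Y\ne0$.

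Along its integral curves, $G(h(t))=G(h(0))e^{tY}$. This means that

$$T_{h(t)}=S_t\circ T_{h(0)}+O(\|\omega\|^q),\qquad S_t(x,s)=(x,\,s+tPx).$$

The derivative of a word at $0$ preserves $E_+\times E_+$, on which $S_t$ is the identity. This proves (a). Since $\psi_j\in\mathfrak m^2$, the germ $\psi_j\circ S_t-\psi_j$ belongs to $\sum_iz_i\mathfrak m\subset\mathfrak mI$. Hence $\phi\circ S_t\equiv(z,p+tz,\psi)$, and the choice of $q$ gives (b). ∎

## 5. Saddle point analysis

Call a WWP step *short* if it is at most $\bar\alpha=3\|A^{-1}\|/\delta_1$. Let $\mathcal U(\eta)$ be the set of admissible pairs with

$$\|x\|\le\eta,\qquad \|Px\|+\|Pd\|\le\eta\|x\|.$$

Fix a small $\eta_0>0$. We use two auxiliary processes, both indexed from $0$.

- The *local process* starts in $\mathcal U(\eta_0)$ and follows Algorithm 2.1, except that it draws uniformly from the short steps. It is stopped when it leaves $\mathcal U(\eta_0)$.
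- The *model process* follows Algorithm 2.1 for the strictly convex function $\frac12x^TAx$ on $E_+$. It starts from any pair that is admissible for this function.

For either process, put

$$M_k=M\bigl(T_{\theta_{k+1},\,\beta_{k+1}/\alpha_k}\circ K_{0,\alpha_k}\bigr),\qquad Z_\ell=\log\|M_{\ell-1}\cdots M_0e\|,$$

where $e$ is a unit vector. The words and the map $M$ are always those of the true objective $f$; the process only supplies the coefficients. After stopping, $M_k$ is the identity.

We shall show that $Z_\ell$ has positive mean for a suitable $\ell$. Excluding convergence by an averaged logarithmic growth rate is a standard device in stochastic persistence theory [20].

**Lemma 5.1** *If $\eta_0$ is small enough, the following hold for both processes, uniformly in the starting pair and in $e$. Given $\omega_k$, the step $\alpha_k$ is uniform on an interval of length at least $1/C$ in $[1/C,\bar\alpha]$. The ratio $r_{k+1}=\|g_{k+1}\|/\|g_k\|$ satisfies*

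$$r_{k+1}\le C,\qquad \mathbb P(r_{k+1}<t\mid\omega_k)\le Ct.$$

*Moreover, $\mathbb EZ_\ell^2\le C\ell^2$.*

**Proof** In $\mathcal U(\eta_0)$, the norms $\|x\|$, $\|g(x)\|$ and $\|d\|$ are comparable, and $d^TAd\ge\|d\|^2/(2\|A^{-1}\|)$. Hence

$$\alpha^*=\frac{\|g(x)\|^2}{d^TAd}\in\left[\frac1{N^2\|A\|},\ 2\|A^{-1}\|\right].$$

On $[0,\bar\alpha]$, the second derivative of $\alpha\mapsto f(x+\alpha d)$ equals $d^TAd\,(1+O(\|x\|))$. So the short steps form an interval with endpoints

$$(1-\delta_2)\alpha^*+O(\|x\|),\qquad 2(1-\delta_1)\alpha^*+O(\|x\|). \tag{14}$$

For the model process the same holds without error terms. The bound $r_{k+1}\le C$ follows from the bound on the step. The quantity $g(x_k+\alpha d_k)^Td_k/\|g_k\|^2$ increases in $\alpha$ with slope at least $1/C$, and its modulus is at most $Nr_{k+1}$ at $\alpha=\alpha_k$. This gives the probability estimate.

The denominator of $\beta_{k+1}$ is at most $C\|g_k\|^2$, so $\zeta_{k+1}r_{k+1}^2/C\le\beta_{k+1}\le C$. Thus $\log\beta_{k+1}$ has bounded second moment. Since $M$ is polynomial in the coefficients, Eq (9) gives

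$$\|M_k\|\le C,\qquad \|M_k^{-1}\|\le C(1+1/\beta_{k+1})^C.$$

Each step before stopping therefore contributes at most $C(1+|\log\beta_{k+1}|)$ to $|Z_\ell|$. The last claim follows. ∎

**Lemma 5.2** *There is an integer $\ell$ such that the model process satisfies $\mathbb EZ_\ell\ge2$ for every starting pair and every unit vector $e$.*

**Proof** Fix $m$ as in Lemmas 4.1(c) and 4.2, and let $\ell>m+1$. Put

$$a_j=\alpha_j\theta_j,\qquad b_j=\alpha_j\beta_j/\alpha_{j-1},\qquad h=(a_1,b_1,\dots,a_m,b_m).$$

Since $K_{0,\alpha}\circ T_{a,b}=T_{\alpha a,\alpha b}$, we can write

$$M_{\ell-1}\cdots M_0e=M(\Theta)M(T_h)e',\qquad e'=M(K_{0,\alpha_0})e,$$

$$\Theta=T_{\theta_\ell,\,\beta_\ell/\alpha_{\ell-1}}\circ T_{a_{\ell-1},b_{\ell-1}}\circ\cdots\circ T_{a_{m+1},b_{m+1}}.$$

Here $1/C\le\|e'\|\le C$, and $h$ lies in a fixed box $B$. We condition on $\alpha_0$. All estimates below are uniform in $\alpha_0$, $e$ and the starting pair.

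*Expansion by $\Theta$.* Eq (7) and Lemma 5.1 give $b_j\ge0$ and $a_j\ge\underline a>0$. Define $\gamma>0$ by $\exp(2\gamma)=1+\underline a\min_i\mu_i$. Apply Lemma 4.1(b) repeatedly to $(0,w,0)$. The first letter makes the first block equal to $w$. No signs change afterwards, and each further letter multiplies every entry of that block by at least $\exp(2\gamma)$. Hence

$$\|M(\Theta)(0,w,0)\|\ge\exp\bigl(2\gamma(\ell-m-1)\bigr)\|w\|. \tag{15}$$

*The law of $h$.* Condition on the history up to and including $\alpha_{j-1}$. Then $\beta_j$ is uniform on an interval of length at least $r_j^2/C$. Given also $\beta_j$, the step $\alpha_j$ has density at most $C$. The map $(\alpha_j,\beta_j)\mapsto(a_j,b_j)$ has the form

$$(\alpha,\beta)\mapsto(\alpha+c\alpha\beta,\ \alpha\beta/\alpha_{j-1}),$$

where $c$ is fixed by the history. It is injective for $\alpha>0$ and has Jacobian $\alpha/\alpha_{j-1}\ge1/C$. So $(a_j,b_j)$ has conditional density at most $C/r_j^2$.

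Consequently, for any $\rho>0$, the law of $h$ restricted to the event $\{r_1,\dots,r_m\ge\rho\}$ has density at most $(C/\rho^2)^m$. The complementary event has probability at most $Cm\rho$.

*The law of $\Theta$.* We have $(x_m,s_m)=DT_h(0)(x_0,\alpha_0d_0)$. This pair determines $\alpha_m=-g_m^Ts_m/\|g_m\|^2$ and $d_m$. Hence the conditional law of $\Theta$ depends on $h$ only through $(x_m,s_m)$. Let $\Gamma_\ell(h)$ be the probability, under this law, that

$$\|M(\Theta)M(T_h)e'\|<\exp(\gamma\ell). \tag{16}$$

Set $\Gamma_\ell(h)=0$ if $(x_m,s_m)$ does not arise from an admissible pair and a nonterminating WWP step of the model. We claim that

$$\int_B\Gamma_\ell(h)\,dh\to0\qquad(\ell\to\infty). \tag{17}$$

Let $w(h)$ be the first block of $M(T_h)e'$, and let $\eta>0$. By Lemma 4.1(c), $w$ is a nonzero polynomial map. Since $e'$ ranges over a compact set that excludes $0$, there is a single $\tau>0$ such that $\{h\in B:\|w(h)\|<\tau\}$ always has measure less than $\eta$. Outside another set of measure less than $\eta$, cover $B$ by finitely many flow boxes of the vector field in Lemma 4.2, each with bounded Jacobian.

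Along a flow line, $w$ and $(x_m,s_m)$ are constant by Lemma 4.2, and so is the law of $\Theta$. For fixed $\Theta$, the vector in Eq (16) is affine in the flow time $t$, with slope $M(\Theta)(0,w,0)$. If $\|w\|\ge\tau$, Eq (15) shows that the times satisfying Eq (16) have measure at most

$$2\tau^{-1}\exp\bigl(2\gamma(m+1)-\gamma\ell\bigr).$$

Fubini's theorem in each flow box shows that the upper limit of the integral in Eq (17) is at most $2\eta$. This proves the claim.

We now have

$$\mathbb P(Z_\ell<\gamma\ell\mid\alpha_0)\le Cm\rho+(C/\rho^2)^m\int_B\Gamma_\ell\,dh.$$

Let $\ell\to\infty$ and then $\rho\to0$. The supremum $\pi_\ell$ of these probabilities tends to zero. By Lemma 5.1 and the Cauchy-Schwarz inequality,

$$\mathbb EZ_\ell\ge\gamma\ell(1-\pi_\ell)-\ell\sqrt{C\pi_\ell},$$

which exceeds $2$ for large $\ell$. ∎

**Lemma 5.3** *With this $\ell$, there is $\eta_1\in(0,\eta_0]$ such that the local process satisfies $\mathbb EZ_\ell\ge1$ for every starting pair in $\mathcal U(\eta_1)$ and every unit vector $e$.*

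**Proof** Otherwise there are counterexamples with $(x^{(j)},d^{(j)})\in\mathcal U(1/j)$ and unit vectors $e^{(j)}$. Put $t_j=\|x^{(j)}\|$. Along a subsequence, $e^{(j)}$ converges, and $(x^{(j)},d^{(j)})/t_j$ converges to an admissible pair of the model.

The coefficients $\alpha_k,\beta_k,\theta_k$ are unchanged if we divide the state by $t_j$ and replace $f$ by $f(t_jx)/t_j^2$. These functions tend to $\frac12x^TAx$ locally in $C^2$. Drive all the processes by the same uniform random numbers, mapped affinely onto the step intervals and onto $[0,\varepsilon]$.

Almost surely the model process never reaches $0$. By Eq (14) and the continuity of Eqs (4) and (5), the first $\ell$ rescaled states and their coefficients then converge to those of the model. In particular, the $j$th process is not stopped during these steps when $j$ is large. Thus $Z_\ell$ converges almost surely to its model value. The second moments are bounded, so the expectations converge too. This contradicts Lemma 5.2. ∎

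**Theorem 5.1** *Let Assumption 3.1 and Eq (6) hold, and let $x^*$ be a nondegenerate saddle point. Suppose that Algorithm 2.1, started at $x_1$, converges to $x^*$ with positive probability. Then every run from $x_1$ stays in $x^*+E_+$. So does every finite sequence of gradient steps, of arbitrary real lengths, from any iterate of any run. In particular,*

$$x_1-x^*\in E_+\qquad\text{and}\qquad g(x_1)\in E_+.$$

**Proof** By Theorem 3.1 and Lemma 3.2, there is $k_0$ such that the following event has positive probability: the run converges to $0$, and for all $k\ge k_0$ the pair $\omega_k$ lies in $\mathcal U(\eta_0)$ and $\alpha_k$ is short.

A uniform WWP step, conditioned on being short, is a uniform short step. We can therefore couple the algorithm with the local process from $\omega_{k_0}$ so that they agree on this event. Hence, with positive probability, this local process is never stopped and converges to $0$. Call this event $\mathcal E$, and keep the original indices.

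Put $k_i=k_0+i\ell$ and $e_i=\phi(\omega_{k_i})/\|\phi(\omega_{k_i})\|$. Let $e_i$ be a fixed unit vector when this quotient is undefined. Define

$$X_i=\log\|M_{k_{i+1}-1}\cdots M_{k_i}e_i\|.$$

By Lemma 5.1, $\sup_i\mathbb EX_i^2<\infty$. Thus $\sum_{i\ge1}X_i^2/i^2<\infty$ almost surely, and so $X_i=o(i)$. The strong law for martingale differences with bounded variances also applies to $X_i$ minus its conditional mean given the history up to $\omega_{k_i}$. On $\mathcal E$, Lemmas 3.2 and 5.3 show that these conditional means are eventually at least $1$. Therefore, almost surely on $\mathcal E$,

$$\liminf_{j\to\infty}\frac1j\sum_{i<j}X_i\ge1. \tag{18}$$

Each block of $\ell$ iterations is a word of length $3\ell$ with bounded coefficients. On $\mathcal E$, the norm $\|\omega_{k_i}\|$ decays geometrically, while $X_i=o(i)$. So for large $i$, Eq (12) gives

$$\|\phi(\omega_{k_{i+1}})\|\ge\bigl(\exp(X_i)-C\|\omega_{k_i}\|\bigr)\|\phi(\omega_{k_i})\|\ge\exp\bigl(X_i-\tfrac12\bigr)\|\phi(\omega_{k_i})\|.$$

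If $\phi(\omega_{k_i})\ne0$ for one such $i$, Eq (18) forces $\|\phi(\omega_{k_j})\|\to\infty$. But $\phi(\omega_k)\to0$. Hence $\phi(\omega_{k_i})=0$ for all large $i$.

Fix such a run in which all $\beta_k>0$, as holds almost surely. Take a large $k$ with $\phi(\omega_k)=0$. If $h$ has any given length and is close enough to $0$, then all intermediate points of $T_h\omega_k$ are close to $(x_k+d_k,0)$. Applying Eq (12) letter by letter gives $\phi(T_h\omega_k)=0$, and in particular $z(T_h\omega_k)=0$. The last expression is analytic in $h$, so it vanishes for all $h$.

By Eqs (9) and (11), $\omega_1$ is the image of $\omega_k$ under a word. Therefore

$$z(T_h\omega_1)=0\qquad\text{for every word }T_h.$$

Every run is generated by words. So is a gradient step, since $T_{0,0}\circ K_{a,0}(x,s)=(x-ag(x),0)$. This proves the theorem. ∎

The subspace cannot be made smaller in general. For $f(x)=\frac12x^TAx+\|x\|^4$, every infinite run from $E_+$ stays in $E_+$ and converges to the saddle point $0$. For most objectives, however, no exceptional starting point remains.

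**Theorem 5.2** *Let Eq (6) hold.*

*(i) Under Assumption 3.1, suppose that a nondegenerate saddle point $x^*$ satisfies*

$$P\,\nabla^3f(x^*)[e,e]\ne0\quad\text{for every eigenvector }e\in E_+\text{ of }A. \tag{19}$$

*Then Algorithm 2.1 converges to $x^*$ with probability zero, whatever the nonstationary starting point.*

*(ii) Let $F$ be real analytic with $F(x)/\|x\|^3\to\infty$ as $\|x\|\to\infty$. For Lebesgue almost every polynomial $Q$ of degree at most three, Algorithm 2.1 applied to $f=F+Q$ converges almost surely to a strict local minimizer from every nonstationary starting point.*

**Proof** (i) Suppose that the probability is positive, and take an infinite run converging to $x^*=0$. By Theorem 5.1, every point $x'$ obtained from an iterate by gradient steps satisfies $Px'=0$. Taking one more step shows that $Pg(x')=0$.

Along a subsequence, $x_k/\|x_k\|$ tends to a unit vector in $E_+$. Choose an eigenspace in which this vector has a nonzero component. From $x_k$, take one gradient step of length $1/\lambda$ for each of the other positive eigenvalues $\lambda$. The resulting points satisfy $x'_k/\|x_k\|\to e$, where $e\in E_+$ is an eigenvector. Since $PAx'_k=0$,

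$$0=\frac{Pg(x'_k)}{\|x_k\|^2}\to\frac12P\,\nabla^3f(0)[e,e].$$

This contradicts Eq (19).

(ii) Consider pairs $(A,\mathcal T)$ of a symmetric matrix and a symmetric trilinear form. Call a pair bad if $A$ is singular, if $A$ has a repeated eigenvalue, or if $\mathcal T[v,e,e]=0$ for two orthogonal eigenvectors $v,e$. By Fubini's theorem, the bad pairs form a null set $\mathcal B$.

Given $(x,A,\mathcal T)$, there is a unique $Q$ without constant term such that the first three derivatives of $F+Q$ at $x$ are $0$, $A$ and $\mathcal T$. This defines a smooth map between spaces of equal dimension, so the image of $\mathbb R^n\times\mathcal B$ is null. For $Q$ outside this image, all stationary points are nondegenerate and all saddle points satisfy Eq (19). Each level set is compact and so contains finitely many stationary points. Theorem 3.1 and part (i) complete the proof. ∎

## 6. An example with deterministic steps

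The WWP conditions and the three properties of [4] do not by themselves give these conclusions. Consider

$$f(t,w)=\tfrac12t^2-\tfrac12w^2+t^2w+(t^2+w^2)^2.$$

The origin is a nondegenerate saddle point satisfying Eq (19). Under Eq (6), Algorithm 2.1 therefore avoids it almost surely from every nonstationary point.

**Theorem 6.1** *Let $\zeta_k\equiv0$, so that the iteration is that of [4], and let $u_1,u_2>0$ be arbitrary. For this $f$, there is a nonempty open set of starting points from each of which some choice of WWP steps gives convergence to the origin.*

**Proof** Fix a compact interval $\mathcal I\subset(1-\delta_2,1)$ and an interior point $\hat\alpha$ of it. Put $\sigma_0=1/(3-\hat\alpha)$. For small $\tau>0$, consider pairs with $x=(t,\sigma t^2)$ and

$$0<t<\tau,\qquad|\sigma-\sigma_0|<\tau,\qquad\|d+g(x)\|\le t^3. \tag{20}$$

Then $g(x)=(t+O(t^3),\,(1-\sigma)t^2+O(t^4))$. For $\alpha\in\mathcal I$, the point $x'=(t',w')=x+\alpha d$ satisfies

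$$t'=(1-\alpha)t+O(t^3),\qquad w'=\bigl((1+\alpha)\sigma-\alpha\bigr)t^2+O(t^3),$$

$$f(x')-f(x)=-(\alpha-\tfrac12\alpha^2)t^2+O(t^4),\qquad g(x')^Td=-(1-\alpha)t^2+O(t^4).$$

Thus every $\alpha\in\mathcal I$ is a WWP step if $\tau$ is small, and $t/C\le t'\le\delta_2t$. Furthermore,

$$\frac{w'-\sigma_0t'^2}{t^2}=(1+\alpha)(\sigma-\sigma_0)+\alpha\sigma_0(\hat\alpha-\alpha)+O(t).$$

This changes sign on $\mathcal I$, so we can choose $\alpha$ with $w'=\sigma_0t'^2$.

The vectors $g(x)$, $g(x')$ and $-d$ make angles $O(t)$ with one another. The second entry of the minimum in Eq (4) therefore gives $\beta=O(t^2)$. The component of $d$ orthogonal to $g(x')$ is also $O(t^2)$. So the new direction satisfies $\|d'+g(x')\|=O(t^4)\le t'^3$ for small $\tau$, and Eq (20) holds again.

Since $d_1=-g_1$, the induction starts at every point of the open set described by the first two conditions of Eq (20). ∎

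## Conclusion

(i) The algorithm of [4] can be led to a nondegenerate saddle point from an open set by legitimate WWP steps.

(ii) For analytic objectives with a bounded level set, and under Eq (6), randomizing $\alpha_k$ and slightly perturbing $\beta_k$ almost surely prevents convergence to a nondegenerate saddle point, except inside the affine subspace $x^*+E_+$. Under Eq (19) there is no exception. Sufficient descent and the trust region property keep the coefficients bounded, while $\beta_k\ge0$ and $\theta_k\ge1-\delta_2$ produce the expansion in Eq (15).

(iii) The proof uses $\varepsilon>0$, and we do not know whether random steps alone suffice. We have not treated degenerate saddle points or nonanalytic objectives, and we give no bound on the escape time.
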